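# The Sharp Johnson–Lindenstrauss Constant at High Accuracy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $k(n,\epsilon)$ be the smallest dimension into which every set of $n$ points in Euclidean space can be mapped, by an arbitrary map, with all squared distances preserved within a factor $1\pm\epsilon$. Its order of magnitude is known. We determine its leading constant at high accuracy: if $\epsilon^2n\to\infty$ and $\epsilon\le n^{-2/7}$, then

$$k(n,\epsilon)=(2+o(1))\,\epsilon^{-2}\log\min\{\epsilon n,\ \epsilon^4n^2\}.$$

For linear maps the answer is $(4+o(1))\epsilon^{-2}\log(\epsilon^2n)$, whenever $\epsilon^2n\to\infty$ and $\epsilon\le n^{-1/4}$. Hence linear maps stop being asymptotically optimal at $\epsilon=n^{-1/3}$. For inner products of unit vectors, the displayed formula holds whenever $\epsilon^2n\to\infty$ and $\epsilon\le n^{-c}$, for any fixed $c>0$. Constant $\epsilon$ is not covered.

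**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Probabilistic algorithms

**General Terms:** Algorithms, Theory

**Keywords:** Random projections, Johnson–Lindenstrauss lemma, Margins, Lower bounds

## 1. INTRODUCTION

Dimension reduction replaces points $u_1,\dots,u_n\in\mathbb R^D$ by points $v_1,\dots,v_n\in\mathbb R^k$ such that

$$(1-\epsilon)\|u_i-u_j\|^2\le\|v_i-v_j\|^2\le(1+\epsilon)\|u_i-u_j\|^2\quad\text{for all }i,j.\tag{1}$$

Storage and later computation are proportional to $k$, so we ask how small $k$ can be. We study three quantities, each a worst case over all $D$ and all data sets of at most $n$ points.

- $k(n,\epsilon)$ is the least $k$ for which (1) can be achieved.
- $k_{\rm lin}(n,\epsilon)$ is the least $k$ when $v_i=Lu_i$ for a matrix $L$, which may depend on the data.
- $k_{\rm ip}(n,\epsilon)$ is the least $k$ for which unit vectors $u_i$ have images with $|\langle v_i,v_j\rangle-\langle u_i,u_j\rangle|\le\epsilon$ for all $i,j$, including $i=j$.

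All logarithms are natural.

### 1.1 The Order of the Dimension

The Johnson–Lindenstrauss (JL) lemma [6] gives $k=O(\epsilon^{-2}\log n)$. Larsen and Nelson proved matching lower bounds over most of the range of $\epsilon$, first for linear maps [7] and then for all maps [8]. They conjectured that the true order is $\epsilon^{-2}\log(2+\epsilon^2n)$ down to $\epsilon\approx n^{-1/2}$. Alon and Klartag [2] proved this lower bound. Jain [5] recently proved the upper bound, using linear maps. These results leave a constant factor undetermined.

### 1.2 The Leading Constant

Burr, Gao and Knoll [3] found the sharp constant for a different problem, in which a random matrix independent of the data must preserve the norm of one fixed vector. Their theorem does not restrict maps that are chosen after seeing the data.

We determine the constant in problem (1) itself, for $n^{-1/2}\ll\epsilon\le n^{-2/7}$. This includes the regime in which $\epsilon^2n\to\infty$ but $\log(\epsilon^2n)=o(\log n)$, where the conjecture of Larsen and Nelson improves on the JL lemma.

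## 2. CONVENTIONAL RANDOM PROJECTIONS

### 2.1 The Union Bound

A Gaussian projection estimates a squared distance with relative variance $2/k$. A given pair therefore violates (1) with probability roughly $e^{-k\epsilon^2/4}$. A union bound over all pairs gives $k=(8+o(1))\epsilon^{-2}\log n$ as $\epsilon\to0$; see [1].

### 2.2 Margins

Li, Hastie and Church [11] make two observations that are our starting point. The first is that the union bound is conservative. The second, developed in [12], is that knowing the *margins* $m_i=\|u_i\|^2$ reduces the variance. For orthogonal $u_1,u_2$, the estimate $m_1+m_2-2\langle v_1,v_2\rangle$ of the squared distance has relative variance at most $1/k$.

In (1) there is no estimator to adjust, so this gain must be built into the embedding. Moreover, arbitrary data need not be nearly orthogonal.

## 3. OUR CONTRIBUTIONS

- We construct a data-dependent projection that keeps the margins exact and protects up to $o(k^2)$ further pairs, at a negligible cost in dimension.
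- We show that, after a small subspace is stored exactly, most pairs in any data set get the full benefit of the margins. For $\epsilon\le n^{-1/4}$ this gives an asymptotically optimal linear map.
- For $\epsilon\le n^{-2/7}$, we add a nonlinear correction that protects about $1/\epsilon$ more pairs per point.
- For all polynomially small $\epsilon$, we prove a lower bound against arbitrary maps. It matches these constructions in the ranges stated below.

## 4. MAIN RESULTS

Proofs are in Appendices A and B. Throughout, write

$$M=\epsilon^2n,\qquad \Lambda=\min\{\epsilon n,\ M^2\}.$$

Asymptotic statements hold along any sequence $(n,\epsilon)$ with $M\to\infty$ that obeys the stated restriction on $\epsilon$.

### 4.1 The Optimal Dimensions

**THEOREM 1.** *If $M\to\infty$ and $\epsilon\le n^{-2/7}$, then $k(n,\epsilon)=(2+o(1))\,\epsilon^{-2}\log\Lambda$.*

**THEOREM 2.** *If $M\to\infty$ and $\epsilon\le n^{-1/4}$, then $k_{\rm lin}(n,\epsilon)=(4+o(1))\,\epsilon^{-2}\log M$.*

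**THEOREM 3.** *Fix $c>0$. If $M\to\infty$ and $\epsilon\le n^{-c}$, then $k_{\rm ip}(n,\epsilon)=(2+o(1))\,\epsilon^{-2}\log\Lambda$.*

Distances control inner products as follows. Suppose $f$ satisfies (1) on a symmetric set of unit vectors, and put $\bar f(x)=(f(x)-f(-x))/2$. Then $8\langle\bar f(x),\bar f(y)\rangle$ is a signed sum of the four squared distances between $f(\pm x)$ and $f(\pm y)$. The four original squared distances add up to $8$. So $\bar f$ preserves inner products within $\epsilon$, and

$$k_{\rm ip}(n,\epsilon)\le k(2n,\epsilon).\tag{2}$$

### 4.2 Projections with Frozen Errors

We build the projection matrix by a random walk and stop each error when it becomes too large. Freezing tight constraints in this way is the idea of Lovett and Meka [13].

Fix a step size $\tau$ with $1/\tau$ an integer, and start at $R_0=0\in\mathbb R^{k\times D}$. At time $t=0,\tau,\dots,1-\tau$, choose a subspace $\mathcal S_t\subset\mathbb R^{k\times D}$ depending only on the past. Draw a matrix with independent uniform entries $\pm\sqrt{\tau/k}$, and let $\xi_t$ be its orthogonal projection onto $\mathcal S_t^\perp$. Put

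$$R_{t+\tau}=R_t+\xi_t,\qquad E_t=\sum_{s<t}\left(R_s^T\xi_s+\xi_s^TR_s\right).$$

Consider a process with increments $\langle\xi_t,C_t\rangle$, where $C_t$ depends only on the past. We *freeze* it by including $C_t$ in $\mathcal S_t$ from then on. For symmetric $A$, the process $\langle E_t,A\rangle$ has $C_t=2R_tA$.

We write $o_\tau(1)$ for a quantity that tends to zero in probability as $\tau\to0$, uniformly in $t$, with everything else fixed.

**LEMMA 1.** *Let $0<\eta\le1$. The following hold for any choice of the subspaces.*

*(a) $R_t^TR_t+Q_t=tI+E_t+o_\tau(1)$, where $Q_t\succeq0$ and $\operatorname{tr}Q_t\le\max_s\dim\mathcal S_s/k$.*

*(b) For a fixed matrix $A$ with $D$ rows and $\|A\|_F=1$,*
$$\Pr\left(\max_t|\langle E_t,AA^T\rangle|\ge\eta\right)\le2e^{-k\eta^2/24}+o_\tau(1).$$

*(c) For a fixed symmetric $A$ and $x>0$,*
$$\Pr\left(\max_t|\langle E_t,A\rangle|\ge x\right)\le2\exp\left(-\frac{kx^2}{4(1+4\eta)\|A\|_F^2}\right)+2e^{-k\eta^2/24}+o_\tau(1).$$

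The deficit $Q_1$ caused by freezing is positive semidefinite, so extra coordinates can supply it. To compress those coordinates we use Jain's theorem. We include a proof because it follows quickly from Lemma 1.

**LEMMA 2** (Jain [5]). *For $0<\epsilon<1$, $k_{\rm lin}(n,\epsilon)\le C\epsilon^{-2}\log(2+\epsilon^2n)$, with $C$ absolute.*

### 4.3 Making the Margins Useful

Assume the points are distinct, and put $d_{ij}=\|u_i-u_j\|$. Fix an integer $1\le\Delta<n$ and $0<\gamma<1$. Let $\rho_i$ be the least radius at which the closed ball about $u_i$ contains at least $\Delta+1$ data points.

**LEMMA 3.** *There is a subspace $F$ with $\dim F\le5n/\Delta$ such that the components $z_i$ of $u_i$ orthogonal to $F$ satisfy*
$$r_i:=\|z_i\|\le2\rho_i,\qquad\sum_iz_iz_i^T/\rho_i^2\preceq\Delta I.\tag{3}$$
*Call a pair close if $d_{ij}<\max(\rho_i,\rho_j)/3$ or $|\langle z_i,z_j\rangle|>\gamma\rho_i\rho_j$, and far otherwise. Each point belongs to at most $17\Delta/\gamma^2$ close pairs. Every far pair satisfies*
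$$|\langle z_i,z_j\rangle|\le9\gamma d_{ij}^2,\qquad r_i^2+r_j^2\le(1+18\gamma)d_{ij}^2.\tag{4}$$

### 4.4 Upper Bounds

In Lemmas 4–7, $M\to\infty$ and $c>0$ is fixed.

**LEMMA 4.** *If $\epsilon\le n^{-1/4}$, then $k_{\rm lin}(n,\epsilon)\le(4+o(1))\epsilon^{-2}\log M$.*

**LEMMA 5.** *If $\epsilon\le n^{-2/7}$, then $k(n,\epsilon)\le(2+o(1))\epsilon^{-2}\log(\epsilon n)$.*

**LEMMA 6.** *If $\epsilon\le n^{-c}$, then $k_{\rm ip}(n,\epsilon)\le(2+o(1))\epsilon^{-2}\log(\epsilon n)$.*

### 4.5 The Lower Bound

The lower bounds in [2, 8] count Gram matrices, which loses a constant factor. We instead force the embedding to be nearly linear. Its nonlinear part then has too short a description to cancel the errors of its linear part.

**LEMMA 7.** *If $\epsilon\le n^{-c}$, then $k_{\rm ip}(\lfloor n/2\rfloor,\epsilon)\ge(2-o(1))\epsilon^{-2}\log\Lambda$. If only linear maps are allowed, the bound holds with $M^2$ in place of $\Lambda$.*

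Lemma 7 and the argument for (2) give the lower bounds in all three theorems. Since $\Lambda=M^2$ exactly when $\epsilon\le n^{-1/3}$, Lemmas 4–6 and (2) give the upper bounds.

## 5. LINEAR AND NONLINEAR MAPS

The formula has a simple informal reading. With exact margins, about $n^2e^{-k\epsilon^2/2}$ pairs would fail. A linear map can protect about $k^2\approx\epsilon^{-4}$ pairs. Moving each point by about $\sqrt\epsilon$ protects another $n/\epsilon$. Equating the number of failures with the larger of these two capacities gives $e^{k\epsilon^2/2}\approx\Lambda$.

**Table 1: The limit of (dimension) $\times\,\epsilon^2/\log n$ at $\epsilon=n^{-a}$. The last two columns follow from Theorems 2 and 1.**

| $a$ | Classical bound | Best linear map | Best map |
|---|---|---|---|
| $0.45$ | $8$ | $0.4$ | $0.4$ |
| $0.4$ | $8$ | $0.8$ | $0.8$ |
| $1/3$ | $8$ | $4/3$ | $4/3$ |
| $0.3$ | $8$ | $1.6$ | $1.4$ |
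| $2/7$ | $8$ | $12/7$ | $10/7$ |

## 6. CONCLUSION

For $n^{-1/2}\ll\epsilon\le n^{-2/7}$, we have determined the JL dimension up to a factor $1+o(1)$ and located the accuracy at which nonlinear maps begin to help. The optimal constructions use the margins. They are dense and depend on the data, and we make no claim about their speed.

For distances with $\epsilon>n^{-2/7}$, including constant $\epsilon$, we do not determine the constant. The exponent $2/7$ comes from the upper bound only.

## APPENDIX

Below, $\gamma$ is a small fixed number. The letter $C$ denotes absolute constants, and $C_\gamma,c_\gamma$ denote positive constants depending on $\gamma$. We let $\tau\to0$ first, then $M\to\infty$, and finally $\gamma\to0$.

## A. PROOFS OF THE UPPER BOUNDS

### A.1 The Walk

**PROOF OF LEMMA 1.** Given the past, $\langle\xi_t,C_t\rangle$ is a Rademacher sum with variance at most $\tau\|C_t\|_F^2/k$. If these bounds sum to at most $\nu$, the exponential supermartingale gives

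$$\Pr\Big(\max_t\Big|\sum_{s<t}\langle\xi_s,C_s\rangle\Big|\ge x\Big)\le2e^{-x^2/(2\nu)}.\tag{5}$$

(a) If $S_1,\dots,S_m$ is an orthonormal basis of $\mathcal S_t$, the conditional mean of $\xi_t^T\xi_t$ is $\tau I-\frac\tau k\sum_aS_a^TS_a$. Let $Q_t$ be the sum of the subtracted terms before time $t$. It is positive semidefinite and has the stated trace bound.

The differences between $\xi_s^T\xi_s$ and their conditional means form a martingale with total variance $O(\tau)$, so their partial sums are $o_\tau(1)$. Since $R_t^TR_t=E_t+\sum_{s<t}\xi_s^T\xi_s$, part (a) follows.

(b) Until $|\langle E_t,AA^T\rangle|$ reaches $\eta$, part (a) gives $\|R_tA\|_F^2\le t+2\eta\le3$, except with probability $o_\tau(1)$. Here $C_t=2R_tAA^T$, so $\|C_t\|_F^2\le12$. Apply (5) to the stopped process.

(c) By (b) and (a), $\|R_tA\|_F^2\le(t+2\eta)\|A\|_F^2$ for all $t$, except with probability $2e^{-k\eta^2/24}+o_\tau(1)$. Stop if this fails, and apply (5) with $\nu=2(1+4\eta)\|A\|_F^2/k$. □

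We also have $\|\xi_t\|_F\le\sqrt{\tau D}$ and $\mathbb E\max_t\|R_t\|_F^2\le4D$. Consequently, for the processes below, overshoots of thresholds and sums of third-order Taylor terms are $o_\tau(1)$. As in (a), sums of second-order terms equal the sums of their conditional means up to $o_\tau(1)$.

**PROOF OF LEMMA 2.** Take $k=\lceil200\epsilon^{-2}\log(2+M)\rceil$. For each normalized difference $e$ of two data points, freeze $e^TE_te$ when its absolute value reaches $\epsilon/2$. By Lemma 1(b), the expected number frozen is at most $n^2(2+M)^{-2}+o_\tau(1)\le k^2/2$. So with probability at least $1/2$ we have $\operatorname{tr}Q_1\le k$.

Split $Q_1=Q'+Q''$ spectrally, with $\operatorname{rank}Q'\le5k$ and $\|Q''\|\le1/5$. Map $u$ to $R_1u$, together with $Q'^{1/2}u$ and a linear embedding of $Q''^{1/2}u$ with distortion $2\epsilon$. The total relative error is at most $\epsilon/2+2\epsilon/5+o_\tau(1)$. Hence

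$$k_{\rm lin}(n,\epsilon)\le6k+k_{\rm lin}(n,2\epsilon).$$

The zero map suffices once the allowed distortion is at least $1$. Iterating and summing the series proves the lemma. □

### A.2 The Subspace

**PROOF OF LEMMA 3.** We begin with the density net of [4]. Scan the points in increasing order of $\rho_i$. Keep a point if its ball of radius $\rho_i$ shares no data point with a ball already kept. At most $n/\Delta$ points are kept, and every $u_i$ is within $2\rho_i$ of one of them.

Let $z_i^0$ be the component of $u_i$ orthogonal to the kept points. The matrix $\sum_iz_i^0z_i^{0T}/\rho_i^2$ has trace at most $4n$. Let $F$ be spanned by the kept points and the eigenvectors of this matrix with eigenvalue above $\Delta$. Then $\dim F\le5n/\Delta$ and (3) holds.

Inequalities (4) follow from $\rho_i,\rho_j\le3d_{ij}$ and $\|z_i-z_j\|\le d_{ij}$.

For each index $p$, define

$$\mathcal N_p=\{j:\ d_{pj}<\rho_p\ \text{ or }\ |\langle z_p,z_j\rangle|>\gamma\rho_p\rho_j/2\}.$$

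At most $\Delta$ indices meet the first condition. By (3), at most $16\Delta/\gamma^2$ meet the second. With $\theta=\gamma/10$, we claim that

$$d_{ip}\le\theta\rho_i\ \Longrightarrow\ \mathcal N_p\text{ contains }i\text{ and every }j\text{ close to }i.\tag{6}$$

To see this, note that $|\rho_i-\rho_j|\le d_{ij}$ always holds. If $d_{ij}<\max(\rho_i,\rho_j)/3$, which includes the case $j=i$, then $d_{ij}<\rho_i/2$. Thus $d_{pj}<(\frac12+\theta)\rho_i<\rho_p$. If instead $|\langle z_i,z_j\rangle|>\gamma\rho_i\rho_j$, then

$$|\langle z_p,z_j\rangle|>(\gamma-2\theta)\rho_i\rho_j\ge\gamma\rho_p\rho_j/2.$$

This proves (6). Taking $p=i$ bounds the number of close pairs. □

### A.3 Linear Maps

For Lemmas 4–6 it is enough to obtain distortion $(1+C\gamma)\epsilon$ in $1+C\gamma$ times the claimed dimension. We can then replace $\epsilon$ by $\epsilon/(1+C\gamma)$.

The next two proofs share a setup. Let $\Theta=M^2$ for Lemma 4 and $\Theta=\epsilon n$ for Lemma 5. Put

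$$k=\lceil2\epsilon^{-2}\log\Theta\rceil,\qquad\delta=\Theta^{-1-\gamma},\qquad\epsilon_1=(1+C_0\gamma)\epsilon,$$

where $C_0$ is a large absolute constant. Apply Lemma 3 with $\Delta=\lceil M\rceil$, so that $\dim F\le5\epsilon^{-2}=o(k)$. Freeze the $n$ margin errors $z_i^TE_tz_i$ from time $0$. Then

$$e_{ij}(t):=(z_i-z_j)^TE_t(z_i-z_j)=-2z_i^TE_tz_j.$$

By the first expression, $e_{ij}/d_{ij}^2=\langle E_t,A\rangle$ with $\|A\|_F\le1$. For a far pair, the second expression and (4) give such a representation with $\|A\|_F^2\le\frac12+C\gamma$. Since $k\ge\sqrt n$, Lemma 1(c) with $\eta=\gamma$ yields

$$\Pr\left(\max_t|e_{ij}(t)|\ge\epsilon_1d_{ij}^2\right)\le\begin{cases}3\delta&\text{for far pairs},\\3\sqrt\delta&\text{for close pairs}.\end{cases}\tag{7}$$

*Completing the map.* Suppose the walk ends with $\max_t\dim\mathcal S_t\le C_\gamma\epsilon^{-4}=o(k^2)$. Then $\operatorname{tr}Q_1=o(k)$. Split $Q_1=Q'+Q''$ spectrally, with $\operatorname{rank}Q'=o(k)$ and $\|Q''\|\le\gamma^2$.

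Let $g_i$ consist of four parts: the component of $u_i$ in $F$, the vector $R_1z_i$, the vector $Q'^{1/2}z_i$, and the image of $Q''^{1/2}z_i$ under Lemma 2 with distortion $\epsilon/\gamma$. This is a linear map into $(1+C\gamma)k$ dimensions, and by Lemma 1(a),

$$\left|\,\|g_i-g_j\|^2-d_{ij}^2-e_{ij}(1)\right|\le2\gamma\epsilon d_{ij}^2.\tag{8}$$

**PROOF OF LEMMA 4.** Freeze each $e_{ij}$ when $|e_{ij}|$ reaches $\epsilon_1d_{ij}^2$. By (7), the expected number of frozen processes is at most

$$n+3n^2M^{-2}+C_\gamma nM\cdot M^{-1}\le C_\gamma\epsilon^{-4},$$

because $n\le\epsilon^{-4}$. Markov's inequality and (8) complete the proof. □

### A.4 The Nonlinear Correction

**PROOF OF LEMMA 5.** Freeze $e_{ij}$ at the same threshold as before, but now only for close pairs. Far pairs are handled by a correction vector $h_p$ attached to each point.

*Step 1: the rules.* Let $V_p=\operatorname{span}\{z_j:j\in\mathcal N_p\}$, and let $P_p$ be the orthogonal projection onto $V_p$. Then $z_p\in V_p$ and $|\mathcal N_p|\le C_\gamma M$.

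Call $j$ *heavy* for $p$ if $\|P_pz_j\|>\gamma\rho_j$, and *light* otherwise. By (3), at most $\Delta\dim V_p/\gamma^2\le C_\gamma M^2$ indices are heavy for $p$.

We maintain an orthogonal projection $\Pi_p$ onto a subspace of $V_p^\perp$. Initially $\Pi_p=0$ and $h_p=0$. At each step, add $\Pi_p(E_{t+\tau}-E_t)z_p$ to $h_p$. Define

$$Z_{pj}=z_p^TE_tz_j-\langle h_p,z_j\rangle.$$

This vanishes identically if $r_pr_j=0$, and we omit those pairs. When $|Z_{pj}|$ first reaches $\epsilon_1r_pr_j$, we record a *hit* at $p$ and act as follows.

- If $j$ is heavy, freeze $Z_{pj}$.
- If $j$ is light, add $(I-P_p)z_j$ to the range of $\Pi_p$. From then on, $Z_{pj}$ has the same increments as $z_p^TE_tP_pz_j$.

Let $\tilde Z_{pj}$ be $Z_{pj}/(r_pr_j)$ stopped at its hit. Put $\nu=(1+4\gamma)/k$, $\lambda=\epsilon_1/\nu$, and

$$\Psi_p=\sum_j\cosh(\lambda\tilde Z_{pj}).$$

The first-order increments of $\Psi_p$ and of $\|h_p\|^2$ are linear in $\xi_t$. We freeze both from time $0$, for every $p$. Walking orthogonally to the gradient of a potential is a device used in [10].

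*Step 2: two uniform bounds.* With probability $1-o(1)$, the following hold at all times.

(i) $\|R_tw\|^2\le(t+2\gamma)\|w\|^2$ for every $w$ in the span of at most $\sqrt n$ of the $z_j$.

(ii) $|x^TE_ty|\le C\epsilon\|x\|\|y\|$ for all pairs $(x,y)$ of the form $(z_p,P_pz_j)$ or $(z_i-z_p,z_j)$.

For (i), take a $1/4$-net of the unit sphere of each such span, and apply Lemma 1(b) with $\eta=\gamma/2$. There are $e^{O(\sqrt n\log n)}$ net points, while $k\ge n^{4/7}$. So $|w^TE_tw|\le\gamma\|w\|^2$ on all these spans, and Lemma 1(a) gives (i).

For (ii), apply Lemma 1(c) to at most $2n^3$ pairs, using $k\epsilon^2\ge\log n$.

*Step 3: each point has few hits.* Halt the walk if (i) fails or if some point has more than $\sqrt n/2$ hits.

Since the margin at $p$ is frozen, the increment of $Z_{pj}$ is $z_p^T(E_{t+\tau}-E_t)w$, where $w$ is the component of $(I-\Pi_p)z_j$ orthogonal to $z_p$. We have $\|w\|\le r_j$. Before halting, (i) applies to $w$, because $|\mathcal N_p|=O(n^{3/7})$. The conditional variance of this increment is therefore at most

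$$\frac\tau k\left\|R_tz_pw^T+R_twz_p^T\right\|_F^2\le\frac{2\tau(t+2\gamma)}k\,r_p^2\|w\|^2.\tag{9}$$

The factors $2\tau(t+2\gamma)/k$ sum to at most $\nu$, and $e^{-\epsilon_1^2/(2\nu)}\le\delta$.

The potential $\Psi_p$ has no first-order increments. Taylor's formula and Gronwall's inequality thus give $\Psi_p\le(n+o_\tau(1))e^{\lambda^2\nu/2}$, up to and including the halting time. Each hit contributes at least $e^{\lambda\epsilon_1}/2$ to $\Psi_p$. So every point has at most

$$3n\delta=3\epsilon^{-1}\Theta^{-\gamma}=o(\sqrt n)$$

hits. Hence, with probability $1-o(1)$, the walk is never halted.

Since $\|h_p\|^2$ has no first-order increments, it is the sum of the squared increments of $h_p$. Applying (9) to an orthonormal basis of the range of $\Pi_p$ gives

$$\|h_p\|^2\le3n\delta\,\nu\,r_p^2+o_\tau(1)\le C\epsilon\,\Theta^{-\gamma}\rho_p^2.\tag{10}$$

*Step 4: few processes are frozen.* By (5) and (9), each heavy pair is hit with probability at most $2\delta$. Together with (7), this bounds the expected number of frozen processes by

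$$3n+C_\gamma nM\sqrt\delta+C_\gamma nM^2\delta\le C_\gamma\left(n+(\epsilon n)^{3/2}+\epsilon^3n^2\right)\le C_\gamma\epsilon^{-4}.$$

The last inequality uses $n\le\epsilon^{-7/2}$.

We can therefore fix an outcome for which (ii), (8) and (10) hold. By the rules of Step 1 and (ii), at time $1$ we have

$$|Z_{pj}|\le\epsilon_1r_pr_j+C\gamma\epsilon\rho_p\rho_j\quad\text{for all }p,j.\tag{11}$$

*Step 5: smoothing.* Nearby points need nearly equal corrections. We average with a partition of unity, in the spirit of [9]. Put

$$a_p(i)=\Big(1-\frac{d_{ip}}{\theta\rho_i}\Big)_+,\qquad w_p(i)=n^{a_p(i)}-1,\qquad\phi_p(i)=\frac{w_p(i)}{\sum_qw_q(i)},$$

and $\bar h_i=\sum_p\phi_p(i)h_p$. We claim that

$$\|\bar h_i-\bar h_j\|^2\le C_\gamma(\log n)^2\epsilon\,\Theta^{-\gamma}d_{ij}^2=o(\epsilon)\,d_{ij}^2.\tag{12}$$

If $d_{ij}\ge\rho_i/2$, then $\rho_i,\rho_j\le3d_{ij}$, and (10) suffices.

Otherwise $\rho_i$ and $\rho_j$ are comparable, and $|a_p(i)-a_p(j)|\le\alpha:=4d_{ij}/(\theta\rho_i)$ for every $p$. When $\alpha\log n\le1$, this gives

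$$|w_p(i)-w_p(j)|\le2\alpha(\log n)(w_p(i)+1).$$

Since $\sum_pw_p(i)\ge n-1$, we obtain $\sum_p|\phi_p(i)-\phi_p(j)|\le C\alpha\log n$. That bound is trivial when $\alpha\log n>1$. Combining it with (10) proves (12).

*Step 6: the corrected errors.* By (6), $\bar h_i$ is orthogonal to $z_i$, and to $z_j$ for every $j$ close to $i$. It is also orthogonal to $F$. Hence

$$\begin{aligned}e'_{ij}&:=e_{ij}(1)-\langle\bar h_i-\bar h_j,u_i-u_j\rangle\\&=-\left(z_i^TE_1z_j-\langle\bar h_i,z_j\rangle\right)-\left(z_j^TE_1z_i-\langle\bar h_j,z_i\rangle\right).\end{aligned}$$

For a close pair, $e'_{ij}=e_{ij}(1)$, which was kept within its threshold. For a far pair, (11), (ii) and $r_p\le r_i+\theta\rho_i$ give

$$\left|z_i^TE_1z_j-\langle\bar h_i,z_j\rangle\right|\le\sum_p\phi_p(i)\left|Z_{pj}+(z_i-z_p)^TE_1z_j\right|\le\epsilon_1r_ir_j+C\gamma\epsilon d_{ij}^2.$$

By (4), we conclude that $|e'_{ij}|\le(1+C\gamma)\epsilon d_{ij}^2$ for every pair.

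Finally, put $y_i=\gamma u_i-\frac{1-\gamma^2}{2\gamma}\bar h_i$. By (8) and (12),

$$(1-\gamma^2)\|g_i-g_j\|^2+\|y_i-y_j\|^2=d_{ij}^2+(1-\gamma^2)e'_{ij}+O(\gamma\epsilon)d_{ij}^2.$$

Also $\|y_i-y_j\|^2\le2\gamma^2d_{ij}^2$. Compress the $y_i$ by Lemma 2 with distortion $\epsilon/\gamma$. This uses $C\gamma^2k$ dimensions and adds an error of at most $2\gamma\epsilon d_{ij}^2$. Appending the result to $\sqrt{1-\gamma^2}\,g_i$ gives the embedding. □

### A.5 Inner Products

**PROOF OF LEMMA 6.** We use Šidák's inequality [15], as Alon and Klartag [2] do. It states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

Let $k=\lceil2\epsilon^{-2}\log(\epsilon n)\rceil$. Let $R$ have independent $N(0,1/k)$ entries, and put $E=R^TR-I$. Then

$$Eu_i=a_iu_i+\sqrt{(1+a_i)/k}\;G_i,$$

where $a_i=\|Ru_i\|^2-1$ and $G_i$ is standard normal on $u_i^\perp$. With probability $1-o(1)$, all $|a_i|\le C\epsilon$.

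Let $\mathcal K=\{x:|\langle x,u_j\rangle|\le\sqrt{2\log(\epsilon n)}\text{ for all }j\}$. By Šidák's inequality, $\Pr(G_i\in\mathcal K)\ge e^{-3/\epsilon}$. Gaussian concentration then gives $\operatorname{dist}(G_i,\mathcal K)^2\le C(1/\epsilon+\log n)$ for all $i$, with probability $1-o(1)$. So there are vectors $h_i$ with

$$\|h_i\|^2=o(\epsilon),\qquad|u_i^TEu_j-\langle h_i,u_j\rangle|\le(1+o(1))\epsilon\quad\text{for all }i,j.$$

Put $y_i=\gamma u_i-\frac{1-\gamma^2}{2\gamma}h_i$. Averaging the bounds for $(i,j)$ and $(j,i)$ shows that $(1-\gamma^2)\langle Ru_i,Ru_j\rangle+\langle y_i,y_j\rangle$ is within $(1+o(1))\epsilon$ of $\langle u_i,u_j\rangle$.

Since $\|y_i\|\le2\gamma$, Lemma 2 and (2), with distortion $\epsilon/\gamma$, compress the $y_i$ to $C\gamma^2k$ dimensions with additional error at most $4\gamma\epsilon$. □

## B. PROOF OF THE LOWER BOUND

We use four standard facts; see [16].

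- *Concentration.* An $L$-Lipschitz function of a standard normal vector falls below its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$.
- *Matrix norms.* A standard normal $p\times q$ matrix has norm at most $\sqrt p+\sqrt q+x$, except with probability $e^{-x^2/2}$.
- *Sudakov–Fernique.* If $m$ centered jointly normal variables satisfy $\mathbb E(Z_a-Z_b)^2\ge2v$ for $a\ne b$, then $\mathbb E\max_aZ_a\ge(1-o(1))\sqrt{2v\log m}$ as $m\to\infty$.
- *Grothendieck's inequality, in dual form.* A matrix $(\langle x_a,y_b\rangle)$ with all $\|x_a\|\|y_b\|\le\Gamma$ is $2\Gamma$ times a convex combination of rank-one sign matrices.

**PROOF OF LEMMA 7.** Let $k=\lfloor2(1-\sqrt\gamma)\epsilon^{-2}\log\Lambda\rfloor$. We construct a set $\mathcal U$ of at most $n/2$ nonzero vectors for which no $f:\mathcal U\to\mathbb R^k$ satisfies

$$|\langle f(x),f(y)\rangle-\langle x,y\rangle|\le\epsilon\|x\|\|y\|\quad\text{for all }x,y\in\mathcal U.\tag{13}$$

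Normalizing the vectors then proves the first claim.

### B.1 The Point Set

Put $\ell=\log M$. Since $M\le\Lambda\le M^2$, we have $\ell\le k\epsilon^2\le4\ell$. Every fixed power of $\ell$ is $o(\min(M,1/\epsilon))$.

Let $P$ be the power of two in $[\ell^{30},2\ell^{30})$, and let $D$ be the least multiple of $P$ with $D\ge k/\gamma$. Put

$$b=\lceil\ell^2\rceil,\quad N=\lfloor\min(M,1/\epsilon)/P^3\rfloor,\quad s=\lceil\epsilon M\rceil,\quad G=PD,\quad B=Gs.$$

Then

$$sN\le2M/P^3,\qquad\log(N^2s)=(1-o(1))\log\Lambda.\tag{14}$$

Fix a set $\mathcal X$ of $N$ unit vectors in $\mathbb R^b$ whose pairwise inner products are at most $\gamma$ in absolute value. Random vectors will do, since $b\gg\log N$.

A *block* is a $D\times b$ matrix with independent $N(0,1/D)$ entries. Draw $2B$ *left* blocks $X_I$ and $6B$ *right* blocks $Y_J$, independently. Divide the right blocks into $3G$ *groups* of size $2s$.

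Split the $D$ coordinates into $P$ equal chunks. Write $\zeta^a$ for the vector $\zeta$ with all coordinates outside chunk $a$ set to zero. Let $H$ be a $P\times P$ Hadamard matrix, and let $O_\omega$ be the diagonal matrix equal to $H_{\omega a}$ on chunk $a$.

The set $\mathcal U$ consists of the standard basis and the vectors

$$\zeta^a,\qquad O_\omega\zeta,\qquad O_\omega Xx,$$

for every left or right block $X$, every column $\zeta$ of $X$, every $x\in\mathcal X$, and all $a,\omega\le P$. By (14),

$$|\mathcal U|\le D+8BP(N+2b)\le D+32DM/P=o(n).$$

With probability at least $0.8$, the following all hold.

(G1) Every block has operator norm at most $1+\gamma$.

(G2) Any $G$ right blocks placed side by side have squared norm at most $CGb/D$. All the blocks together have squared norm at most $CBb/D$.

(G3) If $\hat\Sigma$ is the average of $\zeta\zeta^T$ over all columns, then the sum of $|\hat\Sigma_{ij}|$ over pairs $i,j$ in a common chunk is at most $20\sqrt{D/P}$.

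Properties (G1) and (G2) follow from the matrix norm bound and a union bound, since $\binom{6B}{G}\le e^{Gb}$. The sum in (G3) has mean at most $1+\sqrt D/P$, so Markov's inequality applies.

### B.2 Every Embedding Is Nearly Linear

Assume (G1)–(G3), and suppose $f$ satisfies (13). Expanding the square shows that, for vectors of $\mathcal U$,

$$\sum_ic_ix_i=0\ \Longrightarrow\ \Big\|\sum_ic_if(x_i)\Big\|^2\le\epsilon\Big(\sum_i|c_i|\|x_i\|\Big)^2.\tag{15}$$

Let the columns of $L$ be the images of the standard basis, and put $W=L^TL-I$. Then $W$ is *admissible*, by which we mean that its entries are at most $\epsilon$ in absolute value and $I+W$ is positive semidefinite of rank at most $k$.

By (13),

$$\|f(\zeta^a)-L\zeta^a\|^2\le\epsilon\|\zeta^a\|^2+2\epsilon\|\zeta^a\|\|\zeta^a\|_1+(\zeta^a)^TW\zeta^a.$$

Sum over $a$ and average over the columns $\zeta$. By (G1) and (G3), the result is at most $C\epsilon\sqrt{D/P}$.

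By (15), $\|f(O_\omega\zeta)-\sum_aH_{\omega a}f(\zeta^a)\|^2\le C\epsilon P$. The columns of $H$ are orthogonal, so the average of $\|f(O_\omega\zeta)-LO_\omega\zeta\|^2$ over $\omega$ and $\zeta$ is at most

$$C\epsilon\sqrt{D/P}+C\epsilon P\le\eta:=\ell^{-14}.$$

Fix an $\omega$ for which the average over $\zeta$ is at most $\eta$. Replace $f$ by $f\circ O_\omega$ and $L$ by $LO_\omega$. The new $W$ is still admissible.

For a block $X$, let $\hat X$ be the matrix of images of its columns. Call $X$ *good* if $\|\hat X-LX\|_F^2\le8b\eta$. At most $B$ blocks are not good. Hence at least $B$ left blocks are good, and at least $2G$ groups each contain at least $s$ good blocks.

For every block and every $x\in\mathcal X$, (15) also gives the much stronger estimate

$$\|f(Xx)-\hat Xx\|^2\le C\epsilon b.\tag{16}$$

### B.3 Reduction to Finitely Many Cases

A *selection* consists of $B$ left blocks, $G$ groups, and $s$ blocks in each of these groups. A *cell* is a pair $(I,g)$ of a selected left block and a selected group. For a selection, a matrix $W$ and an array $K$, define

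$$\Phi(W,K)=\frac1{BG}\sum_{(I,g)}\ \max_{J\in g,\ x,y\in\mathcal X}\left|x^TX_I^TWY_Jy+K(I,x;J,y)\right|,$$

where $J$ ranges over selected blocks.

Take any selection of good blocks. Let $K(I,x;J,y)=x^TK^{(1)}_{IJ}y+K^{(2)}(I,x;J,y)$, where

$$K^{(1)}_{IJ}=\hat X_I^T\hat Y_J-(LX_I)^T(LY_J),$$
$$K^{(2)}(I,x;J,y)=\langle f(X_Ix),f(Y_Jy)\rangle-\langle\hat X_Ix,\hat Y_Jy\rangle.$$

The quantity inside the maximum is then the error of $f$ on the pair $X_Ix,\,Y_Jy$. Thus $\Phi(W,K)\le(1+\gamma)^2\epsilon$.

*Discretizing $K$.* The matrix $K^{(1)}$ is $Bb\times Bb$, and $K^{(2)}$ is $BN\times BN$. Each is a sum of two matrices to which Grothendieck's inequality applies. For $K^{(1)}$, goodness gives $\Gamma_1=C\sqrt{b\eta}$. For $K^{(2)}$, (16) gives $\Gamma_2=C\sqrt{\epsilon b}$.

Following Maurey's method [14], replace the convex combination representing $K^{(i)}/(4\Gamma_i)$ by the average of $m_i$ independent samples. A cell involves at most $M^3$ entries. By Hoeffding's inequality, its largest entry error has mean at most $C\Gamma_i\sqrt{\ell/m_i}$. An entry error in $K^{(1)}$ is amplified at most $b$ times in $x^TK^{(1)}_{IJ}y$. Take

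$$m_1=\lceil C_\gamma\ell b^3\eta\,\epsilon^{-2}\rceil,\qquad m_2=\lceil C_\gamma\ell b/\epsilon\rceil.$$

Then some sample gives an array $K'$ that changes $\Phi$ by at most $\gamma\epsilon$. For each selection, $K'$ belongs to a nonrandom list whose size has logarithm at most

$$2Bbm_1+2BNm_2\le C_\gamma B\epsilon^{-2}\ell^{-5}.\tag{17}$$

Here we used $N\le1/(\epsilon P^3)$.

*Discretizing $W$.* Admissible matrices have $\|W\|_F\le\epsilon D$. They have a nonrandom net of at most $(3M)^{D^2}$ admissible matrices, with Frobenius mesh $\epsilon D/M$. Let $W'$ be the net point nearest to $W$. By Cauchy–Schwarz and (G2), replacing $W$ by $W'$ changes $\Phi$ by at most

$$\Big(\frac1{BG}\sum_{I,J}\|X_I^T(W-W')Y_J\|_F^2\Big)^{1/2}\le\frac{Cb\sqrt s}{D}\|W-W'\|_F=o(\epsilon).$$

Therefore

$$\Phi(W',K')\le(1+C\gamma)\epsilon.\tag{18}$$

There are at most $2^{8B}$ selections, and $D^2\log(3M)\le C_\gamma G\epsilon^{-2}\ell^2/P$. With (17), the number of triples (selection, $W'$, $K'$) is at most

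$$\exp\left(C_\gamma B\epsilon^{-2}\ell^{-5}\right).\tag{19}$$

### B.4 Each Case Has a Large Error

Fix $W'$ in the net, and put $T=I+W'$. Then $\operatorname{tr}T\in[(1-\epsilon)D,(1+\epsilon)D]$ and $\operatorname{tr}T^2\le2D^2\epsilon^2$. So the eigenvalues of $T$ above $\kappa=2D\epsilon^2/\gamma$ sum to at most $\gamma D$.

Let $S$ be $W'$ with the corresponding eigenspaces removed. The remaining nonzero eigenvalues of $T$ number at most $k$ and sum to at least $(1-2\gamma)D$. As in Welch's bound [17], Cauchy–Schwarz gives

$$\|S\|\le\kappa,\qquad\|S\|_F^2\ge\frac{(1-2\gamma)^2D^2}k-3D\ge(1-7\gamma)\frac{D^2}k.\tag{20}$$

Put $\sigma^2=\|S\|_F^2/D$. Call a group *regular* for $W'$ if, for all its blocks $J,J'$ and all $y,y'\in\mathcal X$,

$$\left|\langle SY_Jy,SY_{J'}y'\rangle-\sigma^2\,1_{J=J'}\langle y,y'\rangle\right|\le\gamma\sigma^2.$$

In an eigenbasis of $S$, this inner product is a weighted sum of independent products of two normal variables. By Bernstein's inequality, each condition fails with probability at most $2\exp(-c_\gamma\|S\|_F^2/\kappa^2)$. There are at most $M^2$ conditions. By (20), a group is irregular with probability at most $\exp(-c_\gamma\epsilon^{-2}/\ell)$.

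The groups are independent, so more than $G$ of them are irregular with probability at most $8^G\exp(-c_\gamma G\epsilon^{-2}/\ell)$. A union bound over the net shows that, with probability $1-o(1)$:

(G4) For every $W'$ in the net, at most $G$ groups are irregular.

Now fix a triple. Condition on the right blocks, assuming that they satisfy the first part of (G2) and that the selected groups are regular for $W'$. Condition also on the components of the left blocks in the removed eigenspaces. Each expression inside the absolute values of $\Phi(W',K')$ is then a constant plus the centered normal variable

$$\langle X_Ix,SY_Jy\rangle.$$

*The mean.* By symmetry and convexity, deleting the constants can only decrease the expected maximum of the absolute values. In a cell there are $N^2s$ normal variables. By regularity, each has variance at least $(1-\gamma)\sigma^2/D$, and distinct ones have covariance at most $2\gamma\sigma^2/D$. The Sudakov–Fernique bound, (14) and (20) give

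$$\mathbb E\,\Phi(W',K')\ge(1-C\gamma)\sqrt{2\log\Lambda/k}\ge\left(1+\tfrac12\sqrt\gamma-C\gamma\right)\epsilon.$$

*The fluctuations.* As a function of $X_I$, the sum over the selected groups is a maximum of affine functions. Their linear parts have the form

$$\sum_g\pm SY_{J_g}y_gx_g^T.$$

By (G2), each such matrix has Frobenius norm at most $\kappa\sqrt{CGb/D}\,\sqrt G$. So, as a function of the standard normal entries of all the matrices $\sqrt D\,X_I$, the quantity $\Phi$ has squared Lipschitz constant at most

$$\frac{C\kappa^2b}{BD^2}=\frac{C_\gamma\epsilon^4b}{B}.$$

It therefore falls below its mean by $\gamma\epsilon$ with probability at most $\exp(-c_\gamma B\epsilon^{-2}\ell^{-2})$. By (19), we may take a union bound over all triples. Apart from an event of probability $o(1)$, (G2) thus implies:

(G5) Every triple whose selected groups are regular satisfies $\Phi(W',K')\ge(1+\frac12\sqrt\gamma-C\gamma)\epsilon$.

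### B.5 The Contradiction

Fix blocks that satisfy (G1)–(G5), and suppose that $f$ satisfies (13). Section B.2 gives $W$, and hence its net point $W'$. It also gives $B$ good left blocks and $2G$ groups with at least $s$ good blocks each. By (G4), at least $G$ of these groups are regular for $W'$.

Use these blocks and groups as the selection in Section B.3. Then (18) contradicts (G5) when $\gamma$ is small. This proves the first claim.

If $f$ is linear, then $K^{(1)}=K^{(2)}=0$. The count (17) was the only place where $N\le1/(\epsilon P^3)$ was needed. We may therefore take $N=\lfloor M/P^3\rfloor$ and $s=1$, and the same proof applies with $M^2$ in place of $\Lambda$. □
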